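\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[table]{xcolor}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\opt}{\texttt{OPT}}
\newcommand{\alg}{\texttt{ALG}}
\newcommand{\scan}{\texttt{SCAN}}
\newcommand{\scanr}{\ensuremath{\mathtt{SCAN}^{R}}}
\newcommand{\scanu}{\ensuremath{\mathtt{SCAN}^{R,U}}}
\newcommand{\Gopt}{G_{\mathtt{OPT}}}
\newcommand{\Galg}{G_{\mathtt{ALG}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\UCB}{\mathrm{UCB}}
\newcommand{\hw}{\widehat{w}}
\newcommand{\new}{\cellcolor{gray!20}}

\title{Breaking the $\frac{e}{e-1}$ Barrier in\\ Online Packet Scheduling with Deadlines and Learning}
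\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \textit{Online Packet Scheduling with Deadlines} (OPSD), a router sends one packet per round and tries to maximize the weight delivered on time. In the learning variant, packets come in $K$ types whose mean weights must be estimated from bandit feedback. Genalti, Azize and Perchet proved $\alpha$-regret bounds of $\widetilde{\mathcal O}(\sqrt{KT})$ for this variant. Their ratio is $\alpha=\theta_K\ge\sqrt2$ for a deterministic algorithm on $2$-bounded instances, and $\alpha=\frac{e}{e-1}\approx1.582$ for a randomized algorithm on arbitrary instances. The latter has been the best ratio available since 2004, even with known weights. We give a randomized algorithm that is $1.414$-competitive against an oblivious adversary, for arbitrary deadlines and weights. On every instance, its learning version has $1.414$-regret $\widetilde{\mathcal O}(\sqrt{KT})$ and $\sqrt2$-regret $\mathcal O(K\log^2(KT))$. Both algorithms round a fractional scheduling rule, which achieves the ratio $e/2\approx1.359$ when packets are divisible.
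\end{abstract}

\section{Introduction}
The \textit{Online Packet Scheduling with Deadlines} (OPSD) problem describes an overloaded link in a Quality-of-Service network \citep{hajek,kesselman}. Weighted packets reach a buffer over time, the link carries one of them per round, and a packet that is still waiting after its deadline is lost. An online algorithm \alg{} is judged by its \textit{competitive ratio}, the worst-case factor by which the offline optimum \opt{} delivers more weight.

For deterministic algorithms the optimal ratio is $\Phi=\frac{1+\sqrt5}{2}$ \citep{hajek,vesely}. For randomized algorithms it is known to lie between $\frac54$ \citep{chinfung03} and $\frac{e}{e-1}$ \citep{bartal,chin}. Both \citet{vesely} and \citet{durr} list this gap as open. To our knowledge, neither end has moved since 2004.

\citet{genalti} added bandit learning to the model. In their $K$-OPSD problem, the scheduler sees which of $K$ types a packet has, but sees its random weight only after sending it. Performance is measured by the $\alpha$-regret, the amount by which \opt{} exceeds $\alpha$ times the gain of \alg. They show that $\alpha$-regret $\widetilde{\mathcal O}(\sqrt{KT})$ is attainable in several regimes. Their only upper bound for unrestricted deadlines has $\alpha=\frac{e}{e-1}$, and they point out that progress depends on the problem with known weights. This leaves a question about both problems:
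\begin{center}
\textit{Can a scheduler beat $\frac{e}{e-1}$ for arbitrary deadlines, and can it do so while learning the weights?}
\end{center}
We show that it can, with the ratio $1.414$ in both cases.

\paragraph{Motivating Example}
An advertiser may have to choose between auctions that close immediately and reserved impressions that can be served for hours. Guarantees for short deadlines say nothing about such a mixture. Serving a valuable reserved impression early protects against a later surge of requests, but gives up an auction for nothing if the surge never comes. A randomized scheduler hedges between these outcomes. Ours also remembers how much it has already hedged on each request, and lowers the priority of that request accordingly.

\subsection{Existing Results and Summary of Contributions}

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llll}
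\toprule
\textbf{Setting}&\textbf{Algorithm type}&\textbf{OPSD ratio}&\textbf{$K$-OPSD $\alpha$-regret}\\
\midrule
$2$-bounded&Det.\ (upper)&$\theta_K$ $(\dagger)$&$R_{\theta_K,T}\le\widetilde{\mathcal O}(\sqrt{KT})$ $(\dagger)$\\
&Rand.\ (upper)&$\frac54$ \citep{chin}&$R_{5/4,T}\le\widetilde{\mathcal O}(\sqrt{KT})$ $(\dagger)$\\
\midrule
Unbounded&Det.\ (upper)&$\Phi$ \citep{vesely}&--\\
slackness&Rand.\ (lower)&$\frac54$ \citep{chinfung03}&--\\
&Rand.\ (upper)&$\frac{e}{e-1}$ \citep{chin}&$R_{e/(e-1),T}\le\widetilde{\mathcal O}(\sqrt{KT})$ $(\dagger)$\\
&Rand.\ (upper)&\new $1.414$&\new $R_{1.414,T}\le\widetilde{\mathcal O}(\sqrt{KT})$\\
&&\new&\new $R_{\sqrt2,T}\le\mathcal O(K\log^2(KT))$\\
&Fractional (upper)&$\frac{e}{e-1}$ \citep{chinfung04}&--\\
&Fractional (upper)&\new $e/2$&--\\
\bottomrule
\end{tabular}
\caption{Earlier bounds and the bounds of this paper (shaded). Entries marked $(\dagger)$ are due to \citet{genalti}. Randomized ratios refer to an oblivious adversary.}
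\label{tab:literature}
\end{table}

Table~\ref{tab:literature} lists the closest results. The constants $\theta_K$ start at $\theta_2=\sqrt2$ and $\theta_3=\frac32$, and increase to $\Phi$. Ratios below $\frac{e}{e-1}$ were known only for restricted instances. The algorithm \texttt{Mix-R} of \citet{jez13} has ratio $1/(1-(1-1/N)^N)$ on instances that are $N$-bounded or have $N$ distinct weights. This is already $27/19>1.42$ for $N=3$, so we improve it for every $N\ge3$. Ratios better than ours are known for agreeable deadlines \citep{jez10}, for $2$-bounded instances, and for two weights \citep{durr}.

We first treat known weights.
\begin{itemize}
\item For divisible packets, the deterministic rule \scan{} is $\frac e2$-competitive (Theorem~\ref{thm:frac}).
\item For OPSD, the randomized algorithm \scanr{} is $1.414$-competitive (Theorem~\ref{thm:known}).
\end{itemize}
We then turn to unknown weights.
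\begin{itemize}
\item In $K$-OPSD with arbitrary deadlines, \scanu{} has $1.414$-regret $\widetilde{\mathcal O}(\sqrt{KT})$ (Theorem~\ref{thm:learn}).
\item The same algorithm has $\sqrt2$-regret $\mathcal O(K\log^2(KT))$. This improves both the ratio and the additive term of the $\frac{e}{e-1}$ theorem of \citet{genalti}. Since $\sqrt2\le\theta_K$, it also gives their $\theta_K$ inequality for all deadlines and with a polylogarithmic dependence on $T$, at the price of randomization.
\end{itemize}

Several ingredients come from earlier work. The scan over undominated packets is that of \texttt{Mix-R}. Discounting a weight by the amount already allocated is the balancing idea of online matching \citep{kp,msvv}. The comparison with a deadline-ordered optimum follows \citet{chin}. Our rounding is a form of online correlated selection \citep{fahrbach}: the sampling rule and the induction over subsets are those of \citet{gao}, used here with a different weight function. Optimistic estimates \citep{auer} were combined with competitive analysis by \citet{levy} and \citet{genalti}. The new steps are to run the scan on discounted weights, to analyze it through inequality~\eqref{eq:adm}, and to keep the estimates independent of the rounding.

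\section{Setting and Technical Tools}
An instance is a finite set $\mathcal P$ of packets. Packet $p$ has an integer arrival time $r_p\ge1$, an integer deadline $d_p\ge r_p$ and a weight $w_p\ge0$, all revealed in round $r_p$. We write $T=\max_pd_p$. A packet is \textit{live} in round $t$ if $r_p\le t\le d_p$, whether or not it has been sent. In each round an algorithm sends at most one live packet that it has not sent before. An instance is $s$-bounded if $d_p\le r_p+s-1$ for all $p$. We assume no such bound.

We order packets by deadline, breaking ties by order of arrival, and denote this strict total order by $\prec$. We may assume that \opt{} fixes an optimal set of packets and always sends the $\prec$-first one that has arrived and is unsent (Lemma~\ref{lem:edf}).

\paragraph{Competitive Ratio}
Let $\Galg$ be the weight sent by \alg. The algorithm is $\alpha$-competitive if $\Gopt\le\alpha\E[\Galg]$ on every instance. A \textit{fractional} algorithm instead sends amounts $x_{p,t}\ge0$ of live packets, with $\sum_px_{p,t}\le1$ and $\sum_tx_{p,t}\le1$, and gains $\sum_{p,t}w_px_{p,t}$. Splitting packets does not help \opt, because the bipartite matching polytope is integral.

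\subsection{Learning in Online Packet Scheduling with Deadlines}
In $K$-OPSD, packet $p$ reveals a type $c_p\in[K]$ in place of its weight. Sending it yields an independent sample from an unknown distribution on $[0,1]$ that depends only on the type and has mean $w_p=\mu_{c_p}$. As in \citet{genalti}, the learner knows $K$ and $T$.

\paragraph{$\alpha$-Regret}
Here $\Galg$ is the sum of the samples collected, and $\Gopt$ is the optimal gain for the mean weights. The $\alpha$-regret is $R_{\alpha,T}=\Gopt-\alpha\E[\Galg]$. It is nonincreasing in $\alpha$.

\paragraph{The Adversary}
Our adversary is \textit{oblivious}: it knows the algorithm and fixes the instance in advance. \citet{genalti} mention adversaries that react to past decisions, but define the regret for a fixed sequence. Their ratio $\frac54$ also needs a fixed sequence, since adaptive adversaries force $\frac43$ on $2$-bounded instances \citep{bcj}. We make no claim against adaptive adversaries.

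\subsection{Residuals and Masses}
Our algorithms keep a \textit{residual} $q_p\in[0,1]$ for each packet, initially $1$. In each round they divide at most one unit of \textit{mass} among the live packets. Mass lowers a residual at a rate given by a continuous function $g:(0,1]\to(0,1]$. Precisely, mass $x$ turns the residual $q$ into $Q(q,x)$, where
\[
Y(q)=\int_q^1\frac{d\xi}{g(\xi)},\qquad Y(Q(q,x))=Y(q)+x .
\]
This is defined for $x\le Y(0)-Y(q)$, and $Y(0)$ may be infinite. Note that $\partial_xQ=-g(Q)$. We write $q_{p,t}$ for the residual at the start of round $t$.

For divisible packets we take $g\equiv1$, and $q_p$ is the unsent fraction of $p$. For indivisible packets we take a smaller $g$, and $q_p$ bounds the probability that $p$ is unsent.

\section{Achieving $\frac e2$ in Fractional OPSD}
Fix a continuous, strictly increasing \textit{discount} $H:[0,1]\to[0,1]$ with $H(0)=0$ and $H(1)=1$, continuously differentiable on $(0,1]$. Algorithm~\ref{alg:scan} describes one round of \scan. It receives working weights $\hw_p$, which will be either true weights or optimistic estimates.

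The \textit{value} of a live packet is $v_p=\hw_pH(q_p)$. A live packet is a \textit{record} if its value is positive and exceeds the value of every live packet before it in the order $\prec$. \scan{} gives mass to the most valuable record until its value falls to that of the next record. It then leaves that packet and treats the next record in the same way, until the mass or the records run out.

\begin{algorithm}[ht]
\caption{\scan{} (one round)}
\label{alg:scan}
\begin{algorithmic}[1]
\REQUIRE Functions $g,H$, working weights $\hw_p$, residuals $q_p$.
\STATE List the records $p_1\succ\dots\succ p_m$ and their values $\nu_1>\dots>\nu_m$. Set $\nu_{m+1}\gets0$.
\STATE Set $z\gets0$, and $x_p\gets0$ for all $p$.
\FOR{$i=1,\dots,m$}
\STATE $x_{p_i}\gets\min\bigl\{1-z,\ Y\bigl(H^{-1}(\nu_{i+1}/\hw_{p_i})\bigr)-Y(q_{p_i})\bigr\}$
\STATE $z\gets z+x_{p_i}$
\ENDFOR
\STATE Return the masses $x_p$ and the new residuals $q_p'=Q(q_p,x_p)$.
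\end{algorithmic}
\end{algorithm}

The ratio of \scan{} is governed by one inequality in two variables: the mass $z$ already used in the round, and the residual $q$ of the packet being served.

\begin{definition}[Admissible Pair]
The pair $(g,H)$ is \textit{$\alpha$-admissible} if there is a continuous, piecewise $C^1$ function $u:[0,1]\to[0,1]$ with $u(0)=1$ and $u(1)=0$ such that
\begin{equation}
\label{eq:adm}
-u'(z)\,H(q)+u(z)\,g(q)\,H'(q)\le\alpha\,g(q)
\end{equation}
for all $q\in(0,1]$ and all $z$ outside a finite set.
\end{definition}

\begin{proposition}[Guarantee of \scan]
\label{prop:scan}
Let $(g,H)$ be $\alpha$-admissible. Run \scan{} in every round $t$, with any working weights $\hw_{p,t}\ge w_p$. Then
\[
\Gopt\le\alpha\sum_{t=1}^T\sum_p\hw_{p,t}\,(q_{p,t}-q_{p,t+1}).
\]
\end{proposition}
\noindent\textit{Proof Idea.} Consider the total discounted weight of the packets that \opt{} has yet to send. When \opt{} sends $j$, this total loses the term of $j$, and also whatever \scan{} removes from packets after $j$. Packets before $j$ do not contribute, since \opt{} is done with them. The losses telescope to at most $\nu_1$. Integrating~\eqref{eq:adm} along the scan bounds $\nu_1$ by $\alpha$ times the weighted decrease of the residuals. Appendix~\ref{apx:proofs} contains this proof and all later ones.

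\begin{theorem}[$\frac e2$-Competitive Ratio for \scan]
\label{thm:frac}
Let $g\equiv1$ and $H(q)=(1-\sqrt{1-q})\,e^{\sqrt{1-q}}$. The fractional algorithm that sends the masses computed by \scan{} from the true weights is $\frac e2$-competitive.
\end{theorem}

\section{Improving the $\frac{e}{e-1}$ Competitive Ratio with Unbounded Slackness}
From now on we fix
\begin{equation}
\label{eq:pair}
g(q)=q\,(2-\sqrt q)^2,\qquad H(q)=q\,\frac{20-15\sqrt q}{16-11\sqrt q},\qquad\alpha_0=1.414 .
\end{equation}
We have $g(q)\le\min\{1,4q\}$. Hence $Y(0)=\infty$, and residuals stay positive.

\subsection{Breaking the $\frac{e}{e-1}$ Barrier in OPSD, without learning}
Algorithm~\ref{alg:round} turns masses into a random schedule. A packet that has been sent keeps its residual and takes part in \scan{} until its deadline. The masses therefore do not depend on the random choices. Sampling is restricted to unsent packets, and the factor $1/q_{p,t}$ compensates a packet for the outcomes in which it is no longer available.

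\begin{algorithm}[ht]
\caption{\scanr}
\label{alg:round}
\begin{algorithmic}[1]
\FOR{$t\in[T]$}
\STATE Give each new packet the residual $1$.
\STATE Run \scan{} on all live packets with $\hw_{p,t}=w_p$, obtaining $x_{p,t}$ and $q_{p,t+1}$.
\STATE Among the unsent packets with $x_{p,t}>0$, send one with probability proportional to $x_{p,t}/q_{p,t}$. If there is none, stay idle.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Let $U_{p,t}$ be the indicator that $p$ is not sent before round $t$.

\begin{lemma}[Rounding]
\label{lem:round}
Suppose the masses are fixed in advance, are supported on live packets, and sum to at most $1$ in each round. Under the sampling rule of Algorithm~\ref{alg:round}, every $S\subseteq\mathcal P$ and $t\in[T+1]$ satisfy
\[
\E\Bigl[\prod_{p\in S}U_{p,t}\Bigr]\le\prod_{p\in S}q_{p,t}.
\]
\end{lemma}

\begin{lemma}[Admissibility]
\label{lem:adm}
The pair $(g,H)$ in~\eqref{eq:pair} is $\alpha_0$-admissible.
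\end{lemma}

Combining the two lemmas with Proposition~\ref{prop:scan} gives the result for known weights.

\begin{theorem}[$1.414$-Competitive Ratio for \scanr]
\label{thm:known}
On every OPSD instance,
\[
\Gopt\le1.414\;\E[G_{\scanr}].
\]
\end{theorem}

\subsection{Regret Upper Bound for $K$-OPSD, with learning}
Proposition~\ref{prop:scan} allows any upper bounds on the weights, which suggests using upper confidence bounds. The usual bounds, however, depend on which packets were sent. The masses would then depend on the random choices, and Lemma~\ref{lem:round} would not apply. We avoid this by letting the residuals decide how many samples to use.

Let $L=\ln(3KT^2)$, and let $N_{i,t}$ be the number of packets of type $i$ sent before round $t$. Define
\[
M_{i,t}=\sum_{p:\,c_p=i}(1-q_{p,t}),\qquad n_{i,t}=\max\bigl\{0,\lfloor M_{i,t}/2-L\rfloor\bigr\}.
\]
Packets that have not arrived contribute zero, so these quantities are known online. Let $\widehat\mu_{i,n}$ be the average of the \textit{first} $n$ samples of type $i$. Set $\UCB_i(0)=1$ and
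\[
\UCB_i(n)=\min\Bigl\{1,\ \bigl(\sqrt{\widehat\mu_{i,n}}+\sqrt{2L/n}\,\bigr)^2\Bigr\},\qquad n\ge1 .
\]

\begin{algorithm}[ht]
\caption{\scanu}
\label{alg:learn}
\begin{algorithmic}[1]
\REQUIRE $K$ and $T$.
\FOR{$t\in[T]$}
\STATE Give each new packet the residual $1$.
\STATE For each type $i$ and each live $p$ of type $i$, set $\hw_{p,t}\gets\UCB_i(\min\{n_{i,t},N_{i,t}\})$.
\STATE Run \scan{} on all live packets, obtaining $x_{p,t}$ and $q_{p,t+1}$.
\STATE Apply the sampling rule of Algorithm~\ref{alg:round} and store the observed weight, if any.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Upper Bound on the $\alpha$-regret of \scanu]
\label{thm:learn}
On every $K$-OPSD instance, and for every $\varepsilon\in(0,1]$,
\begin{equation}
\label{eq:main}
\Gopt\le1.414\,(1+\varepsilon)\,\E[G_{\scanu}]+\frac{114\,K\ln(3KT^2)\ln(T+1)}{\varepsilon}+2 .
\end{equation}
In particular, $R_{1.414,T}\le\widetilde{\mathcal O}(\sqrt{KT})$ and $R_{\sqrt2,T}\le\mathcal O(K\log^2(KT))$.
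\end{theorem}
\noindent\textit{Proof Idea.} Draw all samples in advance, and consider an ideal run that always reads the first $n_{i,t}$ samples of type $i$. Given the samples, its masses are fixed, so Lemma~\ref{lem:round} applies. That lemma implies $N_{i,t}\ge n_{i,t}$ with high probability, and then the real and ideal runs agree. It remains to sum the estimation errors in Proposition~\ref{prop:scan}.

\medskip
The algorithm does not depend on $\varepsilon$. The constant in the $\sqrt2$-regret is large, because it uses $\varepsilon\approx1.5\cdot10^{-4}$. The choice $\varepsilon=0.06$ already gives a ratio below $\frac32$, hence below $\frac{e}{e-1}$ and below $\theta_K$ for all $K\ge3$.

\section{Final Remarks and Future Directions}
The optimal randomized ratio of OPSD lies in $[1.25,\,1.414]$, and the upper end can be reached under bandit feedback. Two features of the result deserve comment.

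\paragraph{The Role of Memory}
\scan{} uses only the order of the deadlines. With this information, memoryless algorithms cannot beat $\frac{e}{e-1}$ against an adaptive adversary \citep{items}. \citet{jez13} accordingly suggested using either memory or the exact deadlines. We use memory, in the form of one residual per packet, together with the obliviousness of the adversary.

\paragraph{Polylogarithmic Regret and Lower Bounds}
The polylogarithmic term comes from the slack between $1.414$ and $\sqrt2$, which makes a fixed relative accuracy sufficient. It is consistent with the $\Omega(\sqrt{KT})$ bound for bandits, which concerns $\alpha=1$. It is also consistent with the $\Omega(\sqrt T)$ bound of \citet{genalti}, whose construction is for deterministic algorithms.

\subsection{Future Directions}
We do not claim that $1.414$ or $\frac e2$ is optimal. The difference between them is the cost of rounding, so newer rounding methods such as that of \citet{clocks} may reduce it. An algorithm that also uses the exact deadlines might come closer to $\frac54$. Two other problems remain open: beating $\frac{e}{e-1}$ against adaptive adversaries, and the question of \citet{genalti} on tight deterministic $\Phi$-regret for arbitrary deadlines.

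\appendix
\section{Technical Lemmas}

\begin{lemma}[Deadline-Ordered Optimum, folklore]
\label{lem:edf}
Let $O$ be a set of packets that can all be sent on time. The rule that always sends the $\prec$-first arrived and unsent packet of $O$, and idles only when there is none, sends all of $O$ on time.
\end{lemma}
\begin{proof}
Take a feasible schedule of $O$, and let $t$ be the first round in which it differs from the rule. The rule sends some packet $p$ in round $t$, and the schedule sends $p$ in a round $t'>t$. Exchange the contents of the two rounds. If this moves a packet $p'$ to round $t'$, then $p\prec p'$, so $d_{p'}\ge d_p\ge t'$. The schedule stays feasible and now agrees with the rule through round $t$. Repeating the exchange proves the claim.
\end{proof}

\begin{lemma}[Decay of One Residual]
\label{lem:decay}
Let $g$ be as in~\eqref{eq:pair} and $q\in(0,1]$. The function $\Lambda_q(x)=\ln\frac{q}{Q(q,x)}$ is convex, vanishes at $0$, and satisfies
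\[
\Lambda_q(x)\le\ln\Bigl(1+\frac{x}{(1-x)q}\Bigr),\qquad0\le x<1 .
\]
\end{lemma}
\begin{proof}
Clearly $\Lambda_q(0)=0$. The derivative $\Lambda_q'(x)=(2-\sqrt{Q(q,x)})^2$ increases with $x$, which gives convexity. Put $D=q+(1-q)x$ and $\rho(x)=q^2(1-x)/D$. The claimed bound is equivalent to $Q(q,x)\ge\rho(x)$. Direct computation gives $\rho(0)=q$, $-\rho'=(q/D)^2$, and
\[
\frac qD+\rho=q+\frac\rho q\ge2\sqrt\rho .
\]
Thus $q/D\ge2\sqrt\rho-\rho=\sqrt{g(\rho)}$, that is, $-\rho'\ge g(\rho)$. It follows that $\frac{d}{dx}Y(\rho(x))\ge1$. Hence $Y(\rho(x))\ge Y(q)+x=Y(Q(q,x))$. Since $Y$ is decreasing, $\rho(x)\le Q(q,x)$.
\end{proof}

The next lemma is the moment argument of \citet{ps}.

\begin{lemma}[Lower Tail]
\label{lem:tail}
Let $(U_p)_{p\in I}$ be finitely many indicators with $\E[\prod_{p\in S}U_p]\le\prod_{p\in S}q_p$ for all $S\subseteq I$, where $q_p\in[0,1]$. Let $N=\sum_p(1-U_p)$ and $M=\sum_p(1-q_p)$. Then $\Prob(N<M/2-L)\le e^{-L}$.
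\end{lemma}
\begin{proof}
Let $\kappa=1-1/e>1/2$. We have $e^{-N}=\prod_p(1-\kappa+\kappa U_p)$, a multilinear polynomial with nonnegative coefficients. Bounding each monomial gives
\[
\E[e^{-N}]\le\prod_p\bigl(1-\kappa(1-q_p)\bigr)\le e^{-M/2}.
\]
Markov's inequality finishes the proof.
\end{proof}

\begin{lemma}[Good Event]
\label{lem:good}
Draw $T$ independent samples of each type. Let $\mathcal E$ be the event that $|\sqrt{\widehat\mu_{i,n}}-\sqrt{\mu_i}|\le\sqrt{2L/n}$ for all $i\in[K]$ and $n\in[T]$. Then $\Prob(\mathcal E^C)\le\frac{2}{3T}$. On $\mathcal E$, for all such $i,n$ and all $\varepsilon\in(0,1]$,
\[
\mu_i\le\UCB_i(n)\le(1+\varepsilon)\mu_i+\frac{16L}{\varepsilon n}.
\]
\end{lemma}
\begin{proof}
Fix $i,n$, drop the indices, and let $\beta=\sqrt{2L/n}$. If $\mu=0$, then $\widehat\mu=0$ almost surely. Otherwise, the Chernoff bounds for independent variables in $[0,1]$ state that, for $\delta>0$,
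\[
\Prob(\widehat\mu\le\mu-\delta)\le e^{-n\delta^2/(2\mu)},\qquad
\Prob(\widehat\mu\ge\mu+\delta)\le e^{-n\delta^2/(2\mu+\delta)} .
\]
If $\sqrt{\widehat\mu}<\sqrt\mu-\beta$, then $\widehat\mu\le\mu-\beta\sqrt\mu$, which has probability at most $e^{-L}$. If $\sqrt{\widehat\mu}>\sqrt\mu+\beta$, then $\widehat\mu\ge\mu+\delta$ with $\delta=2\beta\sqrt\mu+\beta^2$. Since $\delta^2\ge\beta^2(2\mu+\delta)$, this too has probability at most $e^{-L}$. A union bound gives $\Prob(\mathcal E^C)\le2KTe^{-L}=\frac2{3T}$.

On $\mathcal E$ we have
\[
\mu\le\UCB(n)\le(\sqrt\mu+2\beta)^2\le(1+\varepsilon)\mu+4(1+1/\varepsilon)\beta^2,
\]
and the last term is at most $16L/(\varepsilon n)$.
\end{proof}

\section{Omitted Proofs}
\label{apx:proofs}

\subsection{The Fractional Algorithm}

\begin{proof}[Proof of Proposition~\ref{prop:scan}]
The first two steps concern a single round and use the notation of Algorithm~\ref{alg:scan}. If there are no records, then $\nu_1=0$ and both steps are trivial.

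\paragraph{(1) The loss in a round is at most $\nu_1$.}
We claim that every live packet $j$ satisfies
\begin{equation}
\label{eq:loss}
\hw_jH(q_j)+\sum_{p\succ j}\hw_p\bigl(H(q_p)-H(q_p')\bigr)\le\nu_1 .
\end{equation}
Let $p_1,\dots,p_i$ be the records after $j$, where possibly $i=0$. Only records receive mass, and the value of $p_k$ falls by at most $\nu_k-\nu_{k+1}$. So the sum in~\eqref{eq:loss} is at most $\nu_1-\nu_{i+1}$.

It remains to show $v_j\le\nu_{i+1}$, and we may assume $v_j>0$. Among the live packets $p\preceq j$, take the $\prec$-first one of maximum value. It is a record and is not one of $p_1,\dots,p_i$. Its value is therefore at most $\nu_{i+1}$, and it is at least $v_j$.

\paragraph{(2) The gain in a round pays for $\nu_1$.}
We claim that
\begin{equation}
\label{eq:gain}
\nu_1\le\alpha\sum_p\hw_p(q_p-q_p').
\end{equation}
Let $z_i=\sum_{k<i}x_{p_k}$, and let $\bar z=z_{m+1}$ be the total mass. For each record $p_i$ with positive mass, define on $[z_i,z_{i+1}]$
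\[
q(z)=Q(q_{p_i},z-z_i),\qquad\nu(z)=\hw_{p_i}H(q(z)).
\]
The record $p_{i+1}$ receives positive mass only if the value of $p_i$ has reached $\nu_{i+1}$. Hence the pieces of $\nu$ form a continuous function on $[0,\bar z]$, with $\nu(0)=\nu_1$. At the end, either $\bar z=1$ or the last record has reached the value $0$. In both cases $u(\bar z)\nu(\bar z)=0$.

Inside the interval of $p_i$ we have $\frac{dq}{dz}=-g(q)$. So, apart from finitely many points, \eqref{eq:adm} gives
\[
-\frac{d}{dz}\bigl(u\nu\bigr)=\hw_{p_i}\bigl(-u'H(q)+u\,g(q)H'(q)\bigr)\le\alpha\,\hw_{p_i}\,g(q)=-\alpha\,\hw_{p_i}\frac{dq}{dz}.
\]
Integrating over each interval and adding the results proves~\eqref{eq:gain}.

\paragraph{(3) Summing over the rounds.}
Let \opt{} follow the rule of Lemma~\ref{lem:edf}, and let $O_t$ be the set of packets it sends in rounds $t,\dots,T$. This set may include packets that have not yet arrived, whose residual is $1$. Define the potential
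\[
F_t=\sum_{p\in O_t}w_pH(q_{p,t}),
\]
so that $F_1=\Gopt$ and $F_{T+1}=0$.

If \opt{} idles in round $t$, then no packet of $O_t$ has arrived, and $F_{t+1}=F_t$. If it sends $j$, then
\[
F_t-F_{t+1}=w_jH(q_{j,t})+\sum_{p\in O_{t+1}}w_p\bigl(H(q_{p,t})-H(q_{p,t+1})\bigr).
\]
A packet with a nonzero term in this sum is live, and \opt{} chose $j$ over it. It therefore satisfies $p\succ j$. All the differences of $H$ are nonnegative and $w_p\le\hw_{p,t}$, so $F_t-F_{t+1}$ is at most the left side of~\eqref{eq:loss}. By~\eqref{eq:gain}, in every round
\[
F_t-F_{t+1}\le\alpha\sum_p\hw_{p,t}(q_{p,t}-q_{p,t+1}).
\]
Summing over $t$ proves the proposition.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:frac}]
Take $u(z)=(1-\sqrt z)e^{\sqrt z}$, so that $H(q)=u(1-q)$. Then $u'(z)=-\frac12e^{\sqrt z}$ and $H'(q)=\frac12e^{\sqrt{1-q}}$. With $\sigma=\sqrt z+\sqrt{1-q}$, the left side of~\eqref{eq:adm} equals $\frac12(2-\sigma)e^\sigma$. This is largest at $\sigma=1$, where it equals $\frac e2$. So the pair is $\frac e2$-admissible.

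Since $g\equiv1$, we have $q_{p,t}-q_{p,t+1}=x_{p,t}$. Residuals stay nonnegative, so the masses form a fractional schedule. Proposition~\ref{prop:scan} bounds $\Gopt$ by $\frac e2$ times its gain.
\end{proof}

\subsection{Randomized Algorithms}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
We use induction on $t$, for all sets at once. For $t=1$ both sides equal $1$. Assume the claim for round $t$, drop the index $t$, and mark round $t+1$ by a prime. Write $U_S=\prod_{p\in S}U_p$ and $q_S=\prod_{p\in S}q_p$, and set
\[
X=\sum_{p\in S}x_p,\qquad A=\sum_{p\in S}\frac{x_p}{q_p},\qquad B=\sum_{p\notin S}\frac{x_pU_p}{q_p}.
\]
Of these three quantities only $B$ is random. If $X=0$, then $U'_S=U_S$ and $q'_S=q_S$. If $X=1$, then a packet of $S$ is sent whenever $U_S=1$, so $U'_S=0$. Now let $0<X<1$ and put $\bar X=1-X$.

\paragraph{(1) The probability that $S$ survives.}
The sampling rule gives $\E[U'_S]=\E[U_S\,B/(A+B)]$. The map $B\mapsto B/(A+B)$ is concave, so it lies below its tangent at $\bar X$:
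\[
\frac{B}{A+B}\le\frac{\bar X^2+AB}{(A+\bar X)^2}.
\]
The induction hypothesis for $S$ gives $\E[U_S]\le q_S$. For the sets $S\cup\{p\}$ it gives $\E[U_SB]\le q_S\sum_{p\notin S}x_p\le q_S\bar X$. Therefore
\begin{equation}
\label{eq:survive}
\E[U'_S]\le q_S\,\frac{\bar X^2+A\bar X}{(A+\bar X)^2}=\frac{q_S}{1+A/\bar X}.
\end{equation}

\paragraph{(2) The decrease of the residuals.}
We apply, in order, the convexity in Lemma~\ref{lem:decay}, the bound in that lemma, and the concavity of the logarithm:
\[
\ln\frac{q_S}{q'_S}=\sum_{p\in S}\Lambda_{q_p}(x_p)
\le\sum_{p\in S}\frac{x_p}{X}\Lambda_{q_p}(X)
\le\sum_{p\in S}\frac{x_p}{X}\ln\Bigl(1+\frac{X}{\bar Xq_p}\Bigr)
\le\ln\Bigl(1+\frac{A}{\bar X}\Bigr).
\]
Together with~\eqref{eq:survive}, this gives $\E[U'_S]\le q'_S$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:adm}]
Substitute $y=1-\sqrt q$. Then $g=q(1+y)^2$ and $H=5q(1+3y)/(5+11y)$, so
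\[
a(y):=\frac{g(q)}{H(q)}=\frac{(1+y)^2(5+11y)}{5(1+3y)},\qquad
b(y):=\frac{g(q)H'(q)}{H(q)}=\frac{(1+y)^2(3+28y+33y^2)}{(1+3y)(5+11y)} .
\]
Since $b>0$, the function $H$ is strictly increasing. Also $H(0)=0$ and $H(1)=1$. After division by $H(q)$, inequality~\eqref{eq:adm} asks that the point $(u(z),-u'(z))$ lie in
\[
\mathcal C=\bigl\{(\lambda,\psi):\ \psi+\lambda\,b(y)\le\alpha_0\,a(y)\ \text{ for all }y\in[0,1]\bigr\}.
\]
This set is convex, and lowering either coordinate keeps a point inside it. We find nine points of $\mathcal C$ and let $(u,-u')$ follow the polygonal line through them.

\paragraph{(1) Points of $\mathcal C$.}
Differentiation gives
\[
a'(y)=\frac{6(1+y)(1+8y+11y^2)}{5(1+3y)^2},\qquad
b'(y)=\frac{2(1+y)\,W(y)}{(1+3y)^2(5+11y)^2},
\]
where $W(y)=46+315y+1025y^2+1749y^3+1089y^4$. As $a(y)\ge a(0)=1$ on $[0,1]$, we have $(0,\alpha_0)\in\mathcal C$. For $\eta\in[0,1]$ define
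\begin{equation}
\label{eq:nodes}
\lambda(\eta)=\frac{\alpha_0a'(\eta)}{b'(\eta)}=\frac{3\alpha_0(1+8\eta+11\eta^2)(5+11\eta)^2}{5W(\eta)},\qquad
\psi(\eta)=\alpha_0a(\eta)-\lambda(\eta)b(\eta).
\end{equation}
We claim that $(\lambda,\psi)=(\lambda(\eta),\psi(\eta))$ lies in $\mathcal C$ whenever $0\le\lambda\le1.01$ and $\psi>0$. Multiplying $\alpha_0a(y)-\lambda b(y)-\psi$ by $(1+3y)(5+11y)$ gives the quartic
\[
P(y)=\frac{\alpha_0}{5}(1+y)^2(5+11y)^2-\lambda(1+y)^2(3+28y+33y^2)-\psi(1+3y)(5+11y).
\]
By~\eqref{eq:nodes}, $\eta$ is a double root of $P$. The leading coefficient $\frac{121}{5}\alpha_0-33\lambda$ is positive. Moreover,
\[
P(-1)=-12\psi<0,\qquad P(-\tfrac13)=\tfrac49\bigl(\tfrac{16}{45}\alpha_0+\tfrac83\lambda\bigr)>0 .
\]
The other two roots therefore lie in $(-\infty,-1)$ and $(-1,-\frac13)$. Hence $P\ge0$ on $[0,1]$, which proves the claim.

\paragraph{(2) The polygonal line.}
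Row $0$ of the table below is the point $(0,\alpha_0)$. The other rows list the rational numbers~\eqref{eq:nodes}, rounded \textit{down} to four decimals. By step (1), every $(\lambda_k,\psi_k)$ lies in $\mathcal C$. The last column is
\[
\tau_k=\frac{\lambda_k-\lambda_{k-1}}{\psi_{k-1}-\psi_k}\,\ln\frac{\psi_{k-1}}{\psi_k},
\]
computed from the listed entries and rounded \textit{up}.
\begin{center}
\begin{tabular}{ccccc}
\toprule
$k$&$\eta$&$\lambda_k$&$\psi_k$&$\tau_k\le$\\
\midrule
0&--&0.0000&1.4140&--\\
1&0.00&0.4610&1.1373&0.3629\\
2&0.05&0.5780&1.0571&0.1067\\
3&0.10&0.6728&0.9762&0.0933\\
4&0.20&0.8067&0.8322&0.1485\\
5&0.30&0.8884&0.7196&0.1055\\
6&0.40&0.9389&0.6346&0.0747\\
7&0.50&0.9711&0.5706&0.0535\\
8&0.65&1.0000&0.5016&0.0540\\
\bottomrule
\end{tabular}
\end{center}
Let $\Psi:[0,1]\to(0,\infty)$ interpolate these points linearly. By convexity, its graph lies in $\mathcal C$. Furthermore,
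\[
J:=\int_0^1\frac{d\lambda}{\Psi(\lambda)}=\sum_{k=1}^8\tau_k\le0.9991<1 .
\]

\paragraph{(3) The function $u$.}
For $z\in[0,J]$, define $u(z)$ by $\int_{u(z)}^1d\lambda/\Psi(\lambda)=z$. For $z\in[J,1]$, set $u(z)=0$. Then $u$ is continuous and piecewise $C^1$, with $u(0)=1$ and $u(1)=0$. For $z<J$ we have $(u,-u')=(u,\Psi(u))\in\mathcal C$. For $z>J$ we have $(u,-u')=(0,0)\in\mathcal C$. So~\eqref{eq:adm} holds with $\alpha=\alpha_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:known}]
The masses of \scanr{} depend only on the instance. Lemma~\ref{lem:round} with $S=\{p\}$ shows that $p$ is sent with probability at least $1-q_{p,T+1}$. Proposition~\ref{prop:scan} and Lemma~\ref{lem:adm} then give
\[
\Gopt\le\alpha_0\sum_pw_p(1-q_{p,T+1})\le\alpha_0\,\E[G_{\scanr}].\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:learn}]
Draw in advance a table $\mathcal X$ with $T$ independent samples of each type, and let the $n$-th sent packet of type $i$ yield the $n$-th sample of that type. This does not change the law of the process.

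The \textit{ideal run} is Algorithm~\ref{alg:learn} with $\hw_{p,t}=\UCB_i(n_{i,t})$ for packets of type $i$. It reads the samples from $\mathcal X$ even if they have not been observed. It uses the same random bits as the real run, and these bits are independent of $\mathcal X$. Below, $q_{p,t}$, $M_{i,t}$, $n_{i,t}$ and $N_{i,t}$ refer to the ideal run.

Put $\Delta_{i,t}=M_{i,t+1}-M_{i,t}\ge0$. Since $g\le1$, we have $\sum_i\Delta_{i,t}\le1$. In particular $n_{i,t}\le T$, so the table is long enough. By induction on $t$, the residuals and masses of the ideal run are functions of $\mathcal X$ alone. Hence Lemma~\ref{lem:round} applies conditionally on $\mathcal X$. Define
\[
Z=\sum_{i=1}^K\mu_iM_{i,T+1}=\sum_pw_p(1-q_{p,T+1}).
\]

\paragraph{(1) Comparing the two runs.}
If $N_{i,t}<n_{i,t}$, then $N_{i,t}<M_{i,t}/2-L$. Apply Lemma~\ref{lem:tail}, conditionally on $\mathcal X$, to the packets of type $i$. It shows that this event has probability at most $e^{-L}$. So, with probability at least $1-KTe^{-L}=1-\frac1{3T}$, we have $N_{i,t}\ge n_{i,t}$ for all $i\in[K]$ and $t\in[T]$. In that case, by induction on $t$, the two runs use the same working weights and send the same packets.

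By Lemma~\ref{lem:round}, the mean weights of the packets sent in the ideal run add up to at least $\E[Z]$ in expectation. In each run this sum lies in $[0,T]$. In the real run its expectation is $\E[G_{\scanu}]$, because each packet is chosen before its sample is read. Therefore
\begin{equation}
\label{eq:couple}
\E[Z]\le\E[G_{\scanu}]+\tfrac13 .
\end{equation}

\paragraph{(2) Bounding the confidence intervals.}
Work on the event $\mathcal E$ of Lemma~\ref{lem:good}. We claim that
\begin{equation}
\label{eq:width}
\mu_i\le\UCB_i(n_{i,t})\le(1+\varepsilon)\mu_i+\frac{80L}{\varepsilon(M_{i,t}+2)} .
\end{equation}
The lower bound follows from Lemma~\ref{lem:good} and $\UCB_i(0)=1$. For the upper bound, note that $L\ge1$. If $M_{i,t}<8L$, the last term exceeds $1$ and there is nothing to prove. Otherwise $n_{i,t}\ge M_{i,t}/2-L-1\ge M_{i,t}/4\ge(M_{i,t}+2)/5$, and Lemma~\ref{lem:good} applies.

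Since $0\le\Delta_{i,t}\le1$, we also have
\[
\sum_{t=1}^T\frac{\Delta_{i,t}}{M_{i,t}+2}\le\int_0^{M_{i,T+1}}\frac{d\xi}{\xi+1}\le\ln(T+1).
\]
By~\eqref{eq:width}, the working weights dominate the means. Proposition~\ref{prop:scan} and Lemma~\ref{lem:adm} thus give, on $\mathcal E$,
\[
\Gopt\le\alpha_0\sum_{t=1}^T\sum_{i=1}^K\UCB_i(n_{i,t})\,\Delta_{i,t}
\le\alpha_0(1+\varepsilon)Z+\frac{80\alpha_0KL\ln(T+1)}{\varepsilon}.
\]

\paragraph{(3) Conclusion.}
Outside $\mathcal E$ we use $\Gopt\le T$ and $Z\ge0$. Taking expectations and applying~\eqref{eq:couple},
\[
\Gopt\le\alpha_0(1+\varepsilon)\Bigl(\E[G_{\scanu}]+\frac13\Bigr)+\frac{80\alpha_0KL\ln(T+1)}{\varepsilon}+\frac23 .
\]
As $80\alpha_0<114$ and $\frac23\alpha_0+\frac23<2$, this proves~\eqref{eq:main}.

The choice $\varepsilon=\sqrt2/\alpha_0-1>0$ gives the bound on $R_{\sqrt2,T}$. For the other bound, let $C=114KL\ln(T+1)$. Since $G_{\scanu}\le T$, inequality~\eqref{eq:main} yields $R_{\alpha_0,T}\le\alpha_0\varepsilon T+C/\varepsilon+2$. If $C\le T$, take $\varepsilon=\sqrt{C/T}$ to get $R_{\alpha_0,T}\le3\sqrt{CT}+2$. If $C>T$, then $R_{\alpha_0,T}\le T\le\sqrt{CT}$. In both cases $R_{\alpha_0,T}\le\widetilde{\mathcal O}(\sqrt{KT})$.
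\end{proof}

\end{document}
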